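# Two Spin-Glass Phases in a Spin-1 Model with Random Biquadratic Couplings

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimizers of the Parisi functional for the infinite-range spin-1 model with independent centered Gaussian bilinear and biquadratic couplings, of strengths $J$ and $K$. We prove that the spin-glass region contains two phases, distinguished by the structure of the order parameter. For $K\le J$ the bilinear and biquadratic overlaps break replica symmetry at exactly the same levels. For $K\ge\Lambda\max(J,T)$, with $\Lambda$ a large absolute constant, the bilinear overlap vanishes on a part of the hierarchy along which the biquadratic overlap varies. Both kinds of spin glass occur at every temperature $0<T<J/2$. Outside the spin-glass region, the boundary between the two behaviors is contained in the de Almeida–Thouless line of the paramagnetic solution.

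**Keywords:** Spin Glasses; Biquadratic Couplings; Simultaneous Replica-Symmetry Breaking.

## I. Introduction

The low-temperature phase of the Sherrington–Kirkpatrick model is described by one increasing function, the Parisi order parameter, whose structure is now known in detail [1–3]. Models with several spin components have one such function for each overlap [4]. One may then ask whether these functions increase together, that is, whether all the overlaps break replica symmetry at the same levels.

The general results we know are affirmative. Bates and Sohn [5] proved simultaneous breaking for suitably coupled multi-species spherical models. Chen and Mourrat [6] proved it at all temperatures for vector spins, provided that the covariance of the energy couples the components. A partial decoupling, in which one overlap is small at the first level of breaking, was found by the replica method in a two-component spherical $p$-spin model [7].

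De Araújo, da Costa and Nobre [8] studied a spin-1 model that falls outside these theorems. Its bilinear overlap $q$ and biquadratic overlap $Q$ enter the covariance separately, and they interact only because $S_i$ and $S_i^2$ belong to the same spin. Their stability analysis gave three phases: paramagnetic (P), spin-glass (SG), and biquadratic spin-glass (BSG), in which only $Q$ breaks replica symmetry. In their diagram the P–BSG line stops where it meets the SG region. We ask whether the distinction marked by this line survives inside that region. Can $Q$ keep a hierarchy of its own after the spins have frozen?

We show that it can, at arbitrarily low temperature, if $K/J$ is large, and that it cannot if $K\le J$. Simultaneous breaking thus holds in one part of the SG region and fails in another. We know of no earlier proof of such a change within the glass phase of one model. Our statements concern all minimizers of the Parisi functional, with no restriction on the number of steps of breaking.

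Section II defines the model and the two phases. Section III derives the conditions satisfied by a minimizer. Sections IV and V treat small and large $K$, Section VI connects the results with the diagram of Ref. [8], and Section VII contains our conclusions. Two calculations are deferred to the appendices.

## II. The Model and its Parisi Solutions

The Hamiltonian is
$$H=-\sum_{i<j}J_{ij}S_iS_j-\sum_{i<j}K_{ij}S_i^2S_j^2,\qquad S_i\in\{-1,0,1\},\tag{1}$$
with independent centered Gaussian couplings of variances $J^2/N$ and $K^2/N$. We take $J,K,T>0$ and $k_B=1$, and put
$$a=J/T,\qquad b=K/T,\qquad\kappa^2=a^2+b^2.$$

A *path* is a pair of nondecreasing left-continuous functions $q,Q:(0,1)\to[0,1]$. Let $\mu$ be the law of $t(x)=q(x)+Q(x)$ for uniform $x$, and let $m(t)=\mu([0,t])$. Then $m(t(x)-)\le x\le m(t(x))$. We write $t_{\min},t_{\max}$ for the extreme points of the support of $\mu$.

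Choose a nondecreasing curve $(q_t,Q_t)$ from $(0,0)$ to $(1,1)$, with $q_t+Q_t=t$, that passes through every point of the path. For $h\in\mathbb R$, let $\Phi(t,y,z)$ solve
$$\begin{gathered}\partial_t\Phi+\frac{a^2\dot q_t}{2}(\Phi_{yy}+m\Phi_y^2)+\frac{b^2\dot Q_t}{2}(\Phi_{zz}+m\Phi_z^2)=0,\\ \Phi(2,y,z)=\ln\big(1+2e^{z+h-\kappa^2/2}\cosh y\big).\end{gathered}\tag{2}$$
The Parisi functional and its minimum are
$$\mathcal P(q,Q;h)=\Phi(0,0,0)+\frac14\int_0^1(a^2q^2+b^2Q^2)\,dx,\qquad \mathcal F(h)=\min_{q,Q}\mathcal P(q,Q;h).\tag{3}$$

We use the standard theory of Eq. (2) [6,9,10]. The spatial derivatives of $\Phi$ are bounded, and they depend continuously on $t$, the parameters, the curve and $m\in L^1$. On a gap of the support, the Cole–Hopf transformation solves the equation. The route of the curve through a gap therefore affects nothing outside it, and we may choose it freely.

We need the Parisi formula for vector spins in the form of Ref. [11], Eq. (1.3), Theorem 1.1 and Proposition 2.3. Applied to the spins $(S_i,S_i^2)$, it states that $\mathcal F$ is convex and differentiable, and that
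$$\mathcal F(h)=\lim_{N\to\infty}\frac1N\,\mathbb E\ln\sum_S e^{-H/T-N\kappa^2\rho^2/4+Nh\rho},\qquad\rho=\frac1N\sum_iS_i^2.\tag{4}$$
Now $\rho^2=\max_p(2p\rho-p^2)$, and $\rho$ takes only $N+1$ values. By Gaussian concentration, the free-energy density $f$ therefore satisfies
$$-f/T=\max_p\big[\mathcal F(\kappa^2p/2)-\kappa^2p^2/4\big].\tag{5}$$

A *solution* is a maximizer $p$ in Eq. (5), together with a minimizing path at $h=\kappa^2p/2$. Since $\mathcal P(q,Q;\cdot)$ touches $\mathcal F$ from above, a solution has
$$\Phi_z(0,0,0)=\mathcal F'(h)=p.$$
Paths form a compact subset of $L^1$, so solutions exist, and limits of solutions are solutions. In the usual interpretation, the law of $(q(x),Q(x))$ describes the overlaps $|N^{-1}\sum_iS_i^\alpha S_i^\beta|$ and $N^{-1}\sum_i(S_i^\alpha S_i^\beta)^2$ of two replicas.

A solution is P if $q\equiv0$ and $Q$ is constant, BSG if $q\equiv0$ and $Q$ is not constant, and SG otherwise. Let $x_0$ be the length of the set $\{x:q(x)=0\}$. Let $D$ be the oscillation of $Q$ on that set, with $D=0$ if the set is empty. We call the solution **locked** if $D=0$ and **unlocked** if $D>0$. Thus P is locked and BSG is unlocked, and our question is which of the two holds in SG.

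## III. Equations of State and Stability Conditions

Fix a solution and write $u=\Phi_y$, $v=\Phi_z$. With independent Brownian motions $W$ and $B$, define the local fields by $Y_0=Z_0=0$ and
$$dY=a^2mu\,dq_t+a\sqrt{\dot q_t}\,dW,\qquad dZ=b^2mv\,dQ_t+b\sqrt{\dot Q_t}\,dB.\tag{6}$$
Inside expectations, functions are evaluated at $(t,Y_t,Z_t)$. By Itô's formula, $u$ and $v$ are martingales. Hence $|u|<v<1$ and $\mathbb Ev=p$, and the functions $U_t=\mathbb Eu^2$, $V_t=\mathbb Ev^2$ obey
$$\dot U=a^2\mathbb E\Phi_{yy}^2\,\dot q+b^2\mathbb E\Phi_{yz}^2\,\dot Q,\qquad \dot V=a^2\mathbb E\Phi_{yz}^2\,\dot q+b^2\mathbb E\Phi_{zz}^2\,\dot Q.\tag{7}$$

Consider the matrix
$$\mathsf C_t=\begin{pmatrix}v-u^2&u(1-v)\\u(1-v)&v(1-v)\end{pmatrix}.$$
Its drift is minus the quadratic covariation of $(u,v)$. Differentiating Eq. (2) twice shows that the drift of $\nabla^2\Phi$ is $m$ times that of $\mathsf C$. The two matrices agree at $t=2$, so integration by parts gives
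$$\nabla^2\Phi(t,y,z)=m(t)\,\mathsf C_t+\int_{(t,2]}\mathbb E_{t,y,z}[\mathsf C_s]\,\mu(ds).\tag{8}$$

In particular $\Phi_{yy}>0$, so the odd function $u$ is positive for $y>0$. For such $y$ we also have $\mathbb E_{t,y,z}[u_s(1-v_s)]\ge0$. Indeed, the trajectories on which $Y$ hits zero contribute nothing, by reflection, and $u_s>0$ on the others. Comparing entries in Eq. (8), we obtain
$$\begin{gathered}|\Phi_{yz}|\le\Phi_{zz}<\Phi_{yy},\qquad\Phi_{zz}\le\tfrac14,\\ \Phi_{yz}\ge m\,u(1-v)\quad\text{for }y\ge0.\end{gathered}\tag{9}$$

We use two standard first variations of $\mathcal P$ [6,12]. The derivative in a direction $(\delta q,\delta Q)$ is
$$\frac12\int_0^1\Big[a^2\big(q(x)-U_{t(x)}\big)\delta q+b^2\big(Q(x)-V_{t(x)}\big)\delta Q\Big]dx.$$
By Eq. (7), $(U_{t(x)},V_{t(x)})$ is itself a path. Moving towards it would lower $\mathcal P$ unless
$$U_t=q_t,\qquad V_t=Q_t\qquad\text{on the support of }\mu.\tag{10}$$
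These are the equations of state.

Secondly, on a fixed curve, the derivative of $\mathcal P$ as $\mu$ moves towards $\delta_t$ is $G(t)-\int G\,d\mu$, where
$$G(t)=\frac12\int_t^2\big[a^2(U-q)\,dq+b^2(V-Q)\,dQ\big].$$
Every point of the support therefore minimizes $G$.

**Theorem 1.** *Consider any solution and any $x<x'$. If $q(x)<q(x')$, then $Q(x)<Q(x')$. The converse holds whenever $q(x')>0$. Thus a solution is locked if and only if $q$ and $Q$ increase at exactly the same levels.*

*Proof.* Let $t_1<t_2$ be support points, so that $m>0$ between them. By Eq. (9), $\mathbb E\Phi_{yz}^2>0$ there whenever $q_t>0$. If $Q_{t_1}=Q_{t_2}$, then $q$ increases, and Eq. (7) gives $V_{t_1}<V_{t_2}$. If $q_{t_1}=q_{t_2}>0$, then $Q$ increases, and Eq. (7) gives $U_{t_1}<U_{t_2}$. Both contradict Eq. (10). ∎

We next prove the stability conditions
$$a^2\mathbb E\Phi_{yy}^2\le1,\qquad b^2\mathbb E\Phi_{zz}^2\le1\qquad\text{on the support of }\mu.\tag{11}$$
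Let $t$ be a support point such that $q_s>q_t$ at all later support points $s$. If these accumulate at $t$, the first inequality follows from $q_s-q_t\ge a^2\int_t^s\mathbb E\Phi_{yy}^2\,dq$. Otherwise a gap begins at $t$, and $q$ increases across it. This includes the last gap, because $U<1$. Starting the curve through the gap in the $q$ direction gives
$$0\le G(t+\epsilon)-G(t)=\tfrac14a^2\epsilon^2\big(1-a^2\mathbb E\Phi_{yy}^2\big)+o(\epsilon^2).$$
The same argument applies to $Q$.

By the proof of Theorem 1, the only remaining case is the first inequality before $t_0$, the last support point with $q=0$. On $[0,t_0]$ we have $Y=u=0$, so $\Phi_{yy}$ is a martingale and its second moment is nondecreasing. Hence
$$a^2\mathbb E\Phi_{yy}^2\le1\qquad\text{on all of }[0,t_0],\tag{12}$$
which completes the proof of Eq. (11).

Equation (10) gives $q\le Q\le p$. Taking expectations in Eq. (8) at $t_{\min}$ and using Eq. (11), we get
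$$\int_0^1(p-q)\,dx\le\frac1a,\qquad\int_0^1(p-Q)\,dx\le\frac1b.\tag{13}$$
Beyond $t_{\max}$ we have $m=1$. With $\varphi(s)=1/(1+e^{-s})$, it follows that
$$\begin{gathered}v(t_{\max},y,z)=\varphi\big(z+\ln(2\cosh y)+\theta\big),\\ \theta=\tfrac12\big[a^2(p-q_{t_{\max}})+b^2(p-Q_{t_{\max}})\big]\ge0.\end{gathered}\tag{14}$$
The drift of $Z$ is nonnegative, so $p=\mathbb Ev\ge1/2$. Together with Eqs. (10) and (13), this gives
$$Q(x)\ge p^2\ge\frac14,\qquad p-Q(x)\le\frac1{bx},\qquad x_0\le\frac{2T}J.\tag{15}$$
In particular, **every solution is SG when $T<J/2$**.

An SG solution never has constant $q$. At $t_{\min}$ the fields are independent Gaussians, and $u$ is odd in $y$ and bounded. If $q(0+)>0$, the strict Gaussian Poincaré inequality would give $q=U<a^2q\,\mathbb E\Phi_{yy}^2\le q$ there. So $q(0+)=0$, and both overlaps break replica symmetry throughout SG.

## IV. The Locked Phase

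The inequality $\Phi_{zz}<\Phi_{yy}$ lets the stability of the bilinear mode control the biquadratic one at every temperature.

**Theorem 2.** *If $K\le J$ or $K<4T$, every solution is locked. If $K<J$, then for all $x<x'$,*
$$Q(x')-Q(x)\le\frac{J^2}{J^2-K^2}\,\big[q(x')-q(x)\big].$$

*Proof.* Suppose that two distinct support points have $q=0$. By Eqs. (7) and (10), $b^2\mathbb E\Phi_{zz}^2$ has average $1$ between them. If $b<4$, this contradicts $\Phi_{zz}\le1/4$. If $b\le a$, it contradicts
$$b^2\mathbb E\Phi_{zz}^2<a^2\mathbb E\Phi_{yy}^2\le1,$$
which follows from Eqs. (9) and (12). This proves the first statement.

Now let $K<J$, and take the curve straight on each gap. There $\dot q>0$ and $\dot Q$ are constant, so by Eqs. (7) and (10) the average of $a^2\mathbb E\Phi_{yy}^2$ over an interior gap is at most $1$. On the support we have Eq. (11). Integrating from $t(x)$ to $t(x')$ and using Eq. (9), we find
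$$\begin{aligned}Q(x')-Q(x)&\le a^2\!\int\mathbb E\Phi_{yy}^2\,dq+b^2\!\int\mathbb E\Phi_{yy}^2\,dQ\\&\le q(x')-q(x)+\frac{K^2}{J^2}\big[Q(x')-Q(x)\big].\qquad∎\end{aligned}$$

## V. The Unlocked Phase

The ratio $U/q$ equals $1$ at every support point with $q>0$. We shall show that an increase of $Q$ raises this ratio, while an increase of $q$ at a level $x\ll T/J$ can hardly lower it. For large $K/J$, $Q$ must increase at such levels, so $q$ must vanish there. The mechanism is related to disorder chaos [13], since a change in the set of occupied sites changes the couplings seen by the signs. The ratio $U/q$, and the bridge representation used below, also appear in Lopatto's study of the Ising model [3].

Fix $L\ge1$ and assume $\max(a,1)\le Lb$. The letters $c_L,C_L$ denote positive constants depending only on $L$. We first record three facts about times $t\in[t_{\min},t_{\max}]$ with $b\,m(t-)\le L$.

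*The range in which $v$ varies.* Start Eq. (6) at $(t,y,z)$. By Eq. (13), $\theta$ and the absolute values of the two drifts accumulated up to $t_{\max}$ add up to at most $a+b$. The argument of $\varphi$ in Eq. (14) thus lies between
$$z+bg\qquad\text{and}\qquad z+|y|+bg+a|g'|+a+b+\ln2,$$
where $g,g'$ are centered Gaussians of variance at most $1$. Since $v$ is a martingale,
$$v\ge\tfrac34\ \text{ for }z\ge C_Lb,\qquad v\le\tfrac14\ \text{ for }z\le-|y|-C_Lb.\tag{16}$$

*The size of $Y$.* We have $\|Y_t\|_2\le a\sqrt{q_t}+a^2m(t-)q_t\le2L^3b\sqrt{q_t}$. Therefore
$$\mathbb P(|Y_t|>6L^3b)\le q_t/9.\tag{17}$$

*The density of the fields.* By Girsanov's theorem and Eq. (2), the law of the trajectory up to time $t$ has density
$$\exp\int_{[0,t)}\big[\Phi(t,Y_t,Z_t)-\Phi(s,Y_s,Z_s)\big]\,\mu(ds)$$
with respect to the law without drift. Under the latter, given the endpoint $(y,z)$, the trajectory is $(yq_s/q_t,\,zQ_s/Q_t)$ plus a bridge that does not depend on the endpoint. We differentiate in $(y,z)$, using $|u|\le1$ and $0\le v\le1$. The density of $(Y_t,Z_t)$ is then proportional to
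$$\exp\Big(-\frac{y^2}{2a^2q_t}-\frac{z^2}{2b^2Q_t}+\psi(y,z)\Big),\qquad|\psi_y|\le2m(t-),\quad|\psi_z|\le m(t-),\tag{18}$$
with $\psi$ even in $y$. If $q_t=0$, the same holds for $Z_t$ alone. Since $Q_t\ge1/4$, the conditional density of $Z_t$ given $Y_t$ is at least $c_L/b$ on any fixed range $|z|\le C_Lb$.

The first lemma shows that $Q$ cannot come close to $p$ at a low level.

**Lemma 1.** *If $\max(a,1)\le Lb$ and $bx\le L$, then $p-Q(x)\ge c_L$.*

*Proof.* Take $t=t(x)$. For $|y|\le6L^3b$, Eq. (16) shows that $v$ rises from below $1/4$ to above $3/4$ within a range $|z|\le C_Lb$. By Eqs. (17) and (18),
$$\mathbb E\Big[\Phi_{zz}\sqrt{v(1-v)}\Big]\ge\frac{c_L}b\int_{1/4}^{3/4}\sqrt{s(1-s)}\,ds.$$
By the Cauchy–Schwarz inequality and Eqs. (10) and (11), the left side is at most $b^{-1}\sqrt{p-Q(x)}$. ∎

The second lemma limits the growth of $Q$ once $q$ is positive.

**Lemma 2.** *Let $\max(a,1)\le Lb$ and $1/L\le bx_1<bx_2\le L$, with $x_2<1$. If $q(x_1)>0$, then*
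$$Q(x_2)-Q(x_1)\le C_L\,a\,x_2\sqrt{q(x_2)}.$$

*Proof.* Put $\epsilon=ax_2\sqrt{q(x_2)}$. We may assume $\epsilon\le1/4$. Between $t(x_1)$ and $t(x_2)$ we have $x_1\le m\le x_2$. Appendix A proves that, on this interval,
$$a^2q_t\,\mathbb E\Phi_{yy}^2\ge(1-2ax_2\sqrt{q_t})\,U_t,\tag{19}$$
$$b^2\,\mathbb E\Phi_{yz}^2\ge c_L\,(U_t-q_t/9).\tag{20}$$
Equations (7) and (19) give
$$\frac d{dt}\ln\frac Uq\ \ge\ -2ax_2\frac{\dot q}{\sqrt q}+\frac{b^2\mathbb E\Phi_{yz}^2}U\,\dot Q.$$
The ratio $U/q$ equals $1$ at both ends. The first term integrates to at least $-4\epsilon\ge-1$, and the second is nonnegative. Hence $U\ge q/3$ throughout. By Eq. (20), the second term is then at least $\frac23c_L\dot Q$. Integrating over the whole interval yields
$$0\ge-4\epsilon+\tfrac23c_L\big[Q(x_2)-Q(x_1)\big].\qquad∎$$

**Theorem 3.** *There is an absolute constant $d>0$, and for each integer $n\ge2$ a constant $\Lambda_n$, with the following property. If $K\ge\Lambda_n\max(J,T)$, then every solution is unlocked, and:*

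1. *$D\ge d$ and $x_0\ge nT/K$;*
2. *$Q$ takes at least $n$ values on the set where $q=0$;*
3. *$q(x)=0$ whenever $Q(x)<p-1/n$.*

*Proof.* With the constants of Lemma 1, define $\ell_1=1$ and $\ell_{k+1}=\max(2\ell_k,\,2/c_{\ell_k})$. Then $\ell_k\ge k$. Suppose that $b\ge a$ and $b>\ell_{n+1}$. For $k\le n$, Lemma 1 and Eq. (15) give
$$Q(\ell_{k+1}/b)-Q(\ell_k/b)\ \ge\ c_{\ell_k}-\frac1{\ell_{k+1}}\ \ge\ \frac1{\ell_{k+1}}.\tag{21}$$
If $q(\ell_n/b)>0$, Lemma 2 with $L=\ell_{n+1}$ gives $1/L\le C_LLJ/K$. This is false once $\Lambda_n$ is large enough, so $q(\ell_n/b)=0$.

Statements 1 and 2 now follow from Eq. (21), with $d=1/\ell_2$. Statement 3 follows from $p-Q(\ell_n/b)\le1/\ell_n$. ∎

## VI. Vicinity of the Paramagnetic and Biquadratic Phases

It remains to relate the two phases to the diagram of Ref. [8]. For a solution with $q\equiv0$, let the curve follow the $Q$ axis up to $t=1$, and put
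$$\gamma(t)=b^2\mathbb E\Phi_{zz}^2.$$
For a P solution, the transverse eigenvalue of Ref. [8] is $\lambda_2^{(T)}=b^2[1-\gamma(Q)]$. It is nonnegative by Eq. (11), and its vanishing defines the P–BSG line of that paper.

On the axis, Eq. (2) reduces to the Ising equation. Set
$$\tau=\frac{b^2t}4,\qquad 2\xi=z+h+\ln2-\frac{b^2}2\Big(1-\int_t^1m\Big).$$
Up to a function of $t$, we have $\Phi(t,0,z)=\xi+\Psi(\tau,\xi)$, where
$$\partial_\tau\Psi+\tfrac12(\Psi_{\xi\xi}+m\Psi_\xi^2)=0,\qquad\Psi(b^2/4,\xi)=\ln\cosh\xi.\tag{22}$$
In the time $\tau$, the process $\xi$ is a Brownian motion with drift $m\Psi_\xi$. It starts at $\vartheta/2$, where
$$\vartheta=h+\ln2-\frac{b^2}2\int_0^1Q\,dx>0.\tag{23}$$

We use the following result of Lopatto (Ref. [3], Lemma 2.1 and Theorem 2.3). Let $m$ be any nondecreasing function with values in $[0,1]$, let the starting point be positive, and put $R(\tau)=\mathbb E\Psi_\xi^2$. Then $R'=\mathbb E\Psi_{\xi\xi}^2$. On an open interval where $m$ is constant, $R$ is smooth and
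$$R\le\tau R'\ \text{ and }\ R''=0\quad\Longrightarrow\quad R'''>0.\tag{24}$$

**Lemma 3.** *For a solution with $q\equiv0$, there is no nondegenerate interval in $[1/4,1]$ such that $m$ is constant in its interior, $\gamma$ has average $1$ on it, and $\gamma\le1$ at both ends.*

*Proof.* On such an interval $\gamma$ would have an interior maximum of value at least $1$. Since $R'=16\gamma/b^2$, at that point $R''=0$ and $R'''\le0$. Also $\tau R'=4t\gamma\ge1\ge R$. This contradicts Eq. (24). ∎

**Theorem 4.** *Suppose that at $(a,b)$ there is a solution with $q\equiv0$. Then it is the only solution at $(a,b)$, and its function $Q$ is continuous.*

1. *If it is BSG, all solutions at nearby parameters are unlocked. As the parameters tend to $(a,b)$, $\liminf D\ge Q(1-)-Q(0+)$.*
2. *If it is P with $\lambda_2^{(T)}>0$, all solutions at nearby parameters are locked.*

*Proof.* Uniqueness is proved in Appendix B. A jump of $Q$ would be a gap in the support, and by Eqs. (7), (10) and (11) this gap would contradict Lemma 3.

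Let $(q^k,Q^k)$ be solutions at parameters tending to $(a,b)$. By compactness and uniqueness they converge to $(0,Q)$ in $L^1$. By monotonicity they also converge pointwise.

In case 1, take $x_1<x_2$ with $Q(x_1)<Q(x_2)$. Since $q^k(x_2)\to0$, Lemma 2 with a fixed $L$ forces $q^k(x_1)=0$ for large $k$. Thus $\liminf D\ge Q(x_1)-Q(0+)$. By continuity, $Q(x_1)$ can be taken arbitrarily close to $Q(1-)$.

In case 2, suppose that the solutions are unlocked. Each has two support points on the $Q$ axis. Let $t_k$ be the larger one. By Eqs. (7) and (10), there is $s_k\le t_k$ with $\gamma_k(s_k)=1$. Along a subsequence the curves converge, $s_k\to s$ and $t_k\to t$, with
$$\gamma(s)=1,\qquad V_t=t,\qquad\gamma(t)\le1.$$
Before time $Q$ the limit has $m=0$. There $\Phi_{zz}$ is a martingale, so $\gamma\le\gamma(Q)<1$. Hence $t\ge s>Q$, and the interval $[Q,t]$ contradicts Lemma 3. ∎

Consequently, a solution with $q\equiv0$ can be a limit of both locked and unlocked solutions only if it is paramagnetic with $\lambda_2^{(T)}=0$.

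## VII. Conclusions

At every temperature $0<T<J/2$ the model is a spin glass for all $K$, and both overlaps break replica symmetry. For $K\le J$ they do so at the same levels. For $K\ge\Lambda_2J$ the lower part of the hierarchy belongs to $Q$ alone, and the law of $q$ has an atom at zero, of mass between $2T/K$ and $2T/J$. As $K/J\to\infty$, this lower part contains arbitrarily many levels and covers all but a vanishing portion of the range of $Q$.

The spin-glass region of Ref. [8] therefore contains two phases, and every line of constant $T/J<1/2$ passes from one to the other. The boundary between locked and unlocked solutions can meet the region $q\equiv0$ only on the line $\lambda_2^{(T)}=0$. In this sense it continues the P–BSG line to arbitrarily low temperatures.

We have distinguished the phases by their order parameters. We have not determined the singularity of the free energy at the boundary, or shown that the boundary is a single curve. The constant $\Lambda_2$ given by the proof is too large to locate it numerically. We also leave open whether the atom at $q=0$ is absent throughout the locked spin-glass phase.

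## Appendix A: Proof of the Inequalities (19) and (20)

We keep the assumptions of Lemma 2, with $\epsilon\le1/4$, and fix $t$ between $t(x_1)$ and $t(x_2)$.

For Eq. (19), condition on $Z_t=z$. Put $s=a^2q_t$ and $\alpha=1-x_2\sqrt s\in(0,1)$. By Eq. (18), the conditional density $\varrho$ of $Y_t$ is even, and $(\ln\varrho)'\le-y/s+2x_2$ for $y>0$. Expand
$$\int_0^\infty(u_y-\alpha u/y)^2\varrho\,dy\ge0$$
and integrate the cross term by parts. There is no boundary term at $0$, because $u$ is smooth and odd. We obtain
$$\int_0^\infty u_y^2\varrho\ \ge\ \alpha\int_0^\infty\Big[\frac{1-\alpha}{y^2}-\frac{2x_2}y+\frac1s\Big]u^2\varrho\ \ge\ \frac{\alpha^2}s\int_0^\infty u^2\varrho.$$
The last step minimizes the bracket over $y$. Since $\alpha^2\ge1-2x_2\sqrt s$, averaging over $z$ gives Eq. (19).

For Eq. (20), condition on $Y_t=y$ with $|y|\le6L^3b$. By symmetry we take $y>0$. Let $\varrho$ now be the conditional density of $Z_t/b$, and put
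$$g(w)=u(t,y,bw),\qquad I=\int g'^2\varrho.$$
By Eq. (9), $g$ is positive and increasing. By Eqs. (9), (16) and (18), there is $A$ depending only on $L$ such that
$$g'\ge\frac{3g}{4L}\ \text{ on }(-\infty,-A],\qquad\varrho\ge c_L\ \text{ on }[-A-1,A],\qquad\varrho'\le-\varrho\ \text{ on }[A,\infty).$$

The first bound gives $\int_{-\infty}^{-A}g^2\varrho\le2L^2I$. With the second bound and monotonicity, this gives $g(-A-1)^2\le C_LI$. Integrating $g'$ over $[-A-1,A]$, we get $g(A)^2\le C_LI$.

For $\tilde g=g-g(A)$, the third bound gives
$$\int_A^\infty\tilde g^2\varrho\le-\int_A^\infty\tilde g^2\varrho'=2\int_A^\infty\tilde g\,g'\varrho,$$
so $\int_A^\infty\tilde g^2\varrho\le4I$. Altogether $\int g^2\varrho\le C_LI$, that is,
$$b^2\,\mathbb E[\Phi_{yz}^2\mid Y_t=y]\ge c_L\,\mathbb E[u^2\mid Y_t=y].$$
By Eq. (17), the other values of $y$ contribute at most $q_t/9$ to $U_t$. This proves Eq. (20).

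## Appendix B: Uniqueness of a Solution with $q\equiv0$

If such a solution exists, then $a\le2$ by Eq. (15). Let $\mathcal F_0(h)\ge\mathcal F(h)$ be the minimum of $\mathcal P$ over paths with $q\equiv0$. It is the function $\mathcal F$ of the model with $a=0$, so it is convex and differentiable. Its minimizer is unique, by the strict convexity of the scalar Parisi functional (Ref. [10], Theorem 1.2, extending Ref. [9]). Put
$$\Gamma(h)=\mathcal F_0(h)-h^2/\kappa^2.$$

We first show that every critical point $h=\kappa^2p/2$ of $\Gamma$ is a strict local maximum. Varying only $Q$ in Section III shows that the minimizer satisfies $V=Q$ on its support, $p\ge1/2$ and $p^2\le Q\le p<1$.

Keep $Q$ fixed and regard $\chi=\Phi_{zz}(0,0,0)$ as a function of the variable $\vartheta$ of Eq. (23). The function $\Psi_{\xi\xi}$ is even and decreases to zero on $(0,\infty)$ (Ref. [3], Lemma 3.1). Since $m=0$ before $t_{\min}$, $\chi$ is the convolution of such a function with a Gaussian of variance $\sigma^2=b^2Q(0+)\ge b^2p^2$. Thus $-\chi'$ is a positive mixture of the functions $e^{-\vartheta^2/2\sigma^2}\sinh(r\vartheta)$ with $r>0$. As $r\coth(r\vartheta)\ge1/\vartheta$, for $\vartheta>0$ we have
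$$\chi'\le0,\qquad\chi''\le|\chi'|\Big(\frac\vartheta{\sigma^2}-\frac1\vartheta\Big).\tag{B1}$$

At the critical point, Eq. (8) gives $\chi=p-\int_0^1Q\,dx$, so that
$$\vartheta=\ln2+a^2p/2+b^2\chi/2.$$
Also $p-1/2=\int_0^\vartheta\chi\ge\vartheta\chi(\vartheta)$. Consequently
$$\frac\vartheta{\sigma^2}\le\frac{\ln2+2p}{b^2p^2}+\frac{p-1/2}{2p^2\vartheta}\le\frac7{b^2}+\frac1{4\vartheta}.$$
With $\nu=4/b^2$, Eq. (B1) now gives $\chi''+2\nu\chi'\le0$.

Replace $Q$ by $Q+2\eta/b^2$ and $h$ by $h+(1+\nu)\eta$, for small $\eta$. In $\Phi(0,0,0)$, this adds $2\eta$ to $\sigma^2$ and $\nu\eta$ to $\vartheta$, and changes nothing else. The second derivative of $\mathcal P-h^2/\kappa^2$ at $\eta=0$ is therefore
$$\chi''+2\nu\chi'+\nu^2\chi+\frac2{b^2}-\frac{2(1+\nu)^2}{\kappa^2}\ \le\ \nu^2\Big(\chi-\frac12\Big)<0.$$
Here we used $\kappa^2\le b^2(1+\nu)$ and $\chi\le1/4$. This function of $\eta$ touches $\Gamma$ from above, so the critical point is a strict local maximum. Two such maxima would enclose a local minimum. Hence $\Gamma$ has exactly one critical point, which is its global maximizer.

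At the field $h$ of the given solution, $\mathcal F_0$ touches $\mathcal F$, so $h$ is this critical point. The field $h'$ of any other solution satisfies $\Gamma(h')\ge-f/T=\Gamma(h)$, and therefore $h'=h$.

Finally, suppose that some minimizer at $h$ has $q\not\equiv0$. Fix $b$ and $h$, and write $\mathcal F_a$ to display the dependence on $a$. For $a'>a$, the trial path $(a^2q/a'^2,\,Q)$ leaves $\Phi(0,0,0)$ unchanged and gives
$$\mathcal F_{a'}\le\mathcal F_a-\frac{a^2}4\Big(1-\frac{a^2}{a'^2}\Big)\int_0^1q^2\,dx.$$
For $a'<a$, we have $\mathcal F_{a'}\le\mathcal F_0=\mathcal F_a$. The right derivative at $a$ is thus negative and the left derivative is nonnegative. This is impossible, because $\mathcal F_a+a^2/4$ is convex in $a$ by Eq. (4). All minimizers therefore have $q\equiv0$, and the solution is unique.
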